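\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{Conductance distributions in three-terminal chaotic cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study chaotic cavities attached to several ideal leads, with any number of channels in each, in the orthogonal, unitary and symplectic classes. We evaluate the Laplace transform of the conductance matrix at rank-one arguments (symmetric ones when time reversal is preserved), weighted by an arbitrary Jack polynomial in the reflection eigenvalues of one lead. The answer is a single determinant in the unitary class and a single Pfaffian in the other two. This extends the two-terminal formulas of Kumar and Pandey for these classes. For three leads it determines the joint distribution of all the conductances, whose Laplace transform is an absolutely convergent series of these determinants or Pfaffians. We apply the result to the conductance in the presence of an ideal voltage probe, for all channel numbers. We obtain its Laplace transform in the orthogonal and symplectic classes. In the unitary class we obtain its density by a finite rule and show that it is piecewise elementary.
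\end{abstract}

\section{Introduction}

The conductance of a chaotic quantum dot changes from sample to sample by an amount comparable to the conductance quantum. When the leads carry few channels, the mean and the variance describe these fluctuations poorly and the whole distribution is needed. For ideal leads, random matrix theory takes the scattering matrix from one of Dyson's circular ensembles \cite{Been}. These are the orthogonal (OE, $\beta=1$), unitary (UE, $\beta=2$) and symplectic (SE, $\beta=4$) ensembles.

With two leads the conductance is the sum of the transmission eigenvalues, which form a Jacobi ensemble \cite{Been,For}. Its distribution was related to a Painlev\'e equation for $\beta=2$ by Osipov and Kanzieper \cite{OK}, and was expanded in a Fourier series for all three classes by Khoruzhenko, Savin and Sommers \cite{KSS}. Kumar and Pandey \cite{KP} wrote its Laplace transform as a determinant or a Pfaffian and inverted it for small channel numbers. Forrester and Kumar \cite{FKu} later found recurrences for the density that cover all positive integer $\beta$.

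A third lead is needed to describe a voltage measurement. It is also the standard model for loss of phase coherence \cite{But}. The state of the problem is then much less complete. The observables are functions of a matrix of conductances, which depends on eigenvectors as well as on transmission eigenvalues. Low moments have been computed, see for instance \cite{Been,OBN}. The distribution of the conductance in the presence of a voltage probe was studied by Baranger and Mello \cite{BM} and by Brouwer and Beenakker \cite{BB1,BB2}. The exact distributions found there require a single channel in each of the two current leads. An exact solution of the dephasing model was announced in \cite{JVK}, but we know of no published result for general channel numbers.

Our aim is to carry the determinant and Pfaffian formulas of \cite{KP} over to this situation. The main result, Theorem 1, holds for any number of ideal leads. For three leads it gives the joint distribution of the entire conductance matrix, for $\beta=1,2,4$ and all channel numbers.

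The proof is a character expansion, a method long used for unitary matrix integrals \cite{GR}. It rests on the reproducing kernels of Faraut and Kor\'anyi \cite{FK} and on the integral of Alba, Fateev, Litvinov and Tarnopolsky (AFLT) \cite{AFLT,ARW}. The observation that makes it work is that the AFLT integral computes the mixed moments of two complementary reflection blocks of the scattering matrix. Moreover, it does so in a product form for which the expansion can be summed. When the distinguished lead is absent, Theorem 1 reduces to known integrals. These are the Harish-Chandra--Itzykson--Zuber integral \cite{HCIZ} and the integrals of Pandey and Mehta \cite{PM}, for which see also \cite{Kan,TZ}.

Section 2 states the Laplace transform formulas. Section 3 inverts them for the power dissipated in a cavity with any number of leads. Section 4 treats the voltage probe, and section 5 contains closing remarks. The two longer proofs are in the appendices.

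\section{Laplace Transform of Conductance Matrix Distribution}

Let the leads $p=0,1,\dots,L$ carry $N_p$ channels, with $N_0\ge0$ and $N_1,\dots,N_L\ge1$. Put
\[
m=N_1+\dots+N_L,\qquad n=m+N_0,\qquad \theta=\beta/2 .
\]
Let $\kappa=1$ for $\beta=1,2$ and $\kappa=2$ for $\beta=4$. With $U$ Haar distributed in $\mathrm U(\kappa n)$, the scattering matrix is $S=UU^T$, $U$ or $UJU^T$ for $\beta=1,2,4$ respectively. Here $J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The usual self-dual matrix for $\beta=4$ differs from this one by a factor $J$, which affects none of the quantities below.

In terms of the blocks $S_{pq}$, the transmission coefficients and the conductance matrix are
\begin{equation}
g_{pq}=\kappa^{-1}\tr S_{pq}S_{pq}^\dagger,\qquad G_{pq}=N_p\delta_{pq}-g_{pq}.
\end{equation}
Voltages $V_q$ produce currents $I_p=\sum_qG_{pq}V_q$. By unitarity the rows and columns of $G$ sum to zero. For $\beta=1,4$ the matrix $G$ is symmetric.

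Let $R_0$ be the list of the $N_0$ eigenvalues of $S_{00}S_{00}^\dagger$, with each Kramers pair counted once. Their sum is $g_{00}$. For a partition $\mu$ with at most $k$ parts, let
\[
\Omega_\mu(x_1,\dots,x_k)=P^{(1/\theta)}_\mu(x_1,\dots,x_k)\big/P_\mu^{(1/\theta)}(1,\dots,1)
\]
be the normalized Jack polynomial. These form a basis of the symmetric polynomials. For $\mu$ with at most $N_0$ parts and $a,b\in\mathbb C^L$ we consider
\begin{equation}\label{Z}
Z_\mu(a,b)=\Big\langle\Omega_\mu(R_0)\exp\Big(-\sum_{p,q=1}^La_pb_qG_{pq}\Big)\Big\rangle .
\end{equation}

To state its value we define
\begin{equation}\label{w}
w_\mu(x)=\frac1{\Gamma(x+1)}\prod_{k=1}^{N_0}
\frac{\Gamma(x+\mu_k+\theta(N_0-k)+1)}{\Gamma(x+\mu_k+\theta(N_0-k+1)+1)},
\qquad f_\mu(y)=\sum_{l\ge0}w_\mu(l)\,y^l ,
\end{equation}
and the kernels
\begin{align}
\psi^{(1)}(x,y)&=\sum_{j\ge k\ge0}w_\mu(j+\tfrac12)\,w_\mu(k)\,\big(x^{2j+1}y^{2k}-y^{2j+1}x^{2k}\big),\\
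\psi^{(2)}(x,y)&=f_\mu(xy),\qquad\qquad \psi^{(4)}(x,y)=(x-y)f_\mu(xy).
\end{align}
These functions are entire, since $0<w_\mu(x)\le\mathrm{const}/\Gamma(x+1)$ for $x\ge0$. Take as indices the pairs $(p,j)$ with $1\le p\le L$ and $0\le j<\kappa N_p$. Order them by increasing $p$ and, for fixed $p$, by \emph{decreasing} $j$. Define a $\kappa m\times\kappa m$ matrix and a column vector by
\begin{equation}\label{Psi}
\Psi^{(\beta)}_{(p,j),(q,k)}=\frac{\partial_x^j\partial_y^k\psi^{(\beta)}(x,y)}{j!\,k!}\bigg|_{x=a_p,\,y=b_q},
\qquad
\Phi_{(p,j)}=\frac{\partial_x^jf_\mu(x^2)}{j!}\bigg|_{x=a_p}.
\end{equation}
Finally, put
\begin{equation}\label{CD}
C_0=\prod_{j=0}^{m-1}\Gamma(1+\theta(N_0+j)),\quad
C=C_0\,e^{-\sum_{p=1}^LN_pa_pb_p},\quad
D(a)=\prod_{p<q}(a_p-a_q)^{\kappa^2N_pN_q}.
\end{equation}

\begin{theorem}
Let the $a_p$ be pairwise distinct, and likewise the $b_p$. For $\beta=1,4$ take $b=a$. Then for every partition $\mu$ with at most $N_0$ parts,
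\begin{align}
Z_\mu(a,a)&=\frac{C}{D(a)}\Pf\Psi^{(1)} &&(\beta=1,\ m\text{ even}),\label{T1e}\\
Z_\mu(a,a)&=\frac{C}{D(a)}\Pf\begin{bmatrix}0&\Phi^T\\-\Phi&\Psi^{(1)}\end{bmatrix} &&(\beta=1,\ m\text{ odd}),\label{T1o}\\
Z_\mu(a,b)&=\frac{C}{D(a)D(b)}\det\Psi^{(2)} &&(\beta=2),\label{T2}\\
Z_\mu(a,a)&=\frac{C}{D(a)}\Pf\Psi^{(4)} &&(\beta=4).\label{T4}
\end{align}
\end{theorem}

The proof is in appendix A. The two-terminal problem is the case $L=1$, $\mu=\emptyset$. There $G_{11}$ is the Landauer conductance and $Z_\emptyset(\sqrt s,\sqrt s)$ is its Laplace transform. If lead 1 is the narrower lead, the determinant and Pfaffians have the same orders as those of \cite{KP}.

The freedom in $\mu$ is what solves the three-terminal problem. Let $s_\nu$ denote the Schur polynomial, and write $2\mu=(2\mu_1,2\mu_2,\dots)$ and $\mu\cup\mu=(\mu_1,\mu_1,\mu_2,\mu_2,\dots)$. With $(x)_k$ the rising factorial, set
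\begin{equation}
h_\mu=\frac{d_\mu}{\prod_{k=1}^{N_0}(1+\theta(N_0-k))_{\mu_k}},
\end{equation}
where $d_\mu=s_{2\mu}(1^{N_0})$, $s_\mu(1^{N_0})^2$ or $s_{\mu\cup\mu}(1^{2N_0})$ for $\beta=1,2,4$. The kernel formula \eqref{FK} of appendix A, applied to $S_{00}$, gives
\begin{equation}\label{power}
\Omega_\mu(R_0)\ge0,\qquad \sum_{|\mu|=k}h_\mu\Omega_\mu(R_0)=\frac{g_{00}^k}{k!}\le\frac{N_0^k}{k!}.
\end{equation}

For three leads ($L=2$), the entries $G_{pq}$ with $p,q\in\{1,2\}$ determine $G$. The distribution of $G$ is therefore determined by the entire function
\[
\widetilde F(s)=\Big\langle\exp\Big(-\sum_{p,q=1}^2s_{pq}G_{pq}\Big)\Big\rangle .
\]
For $\beta=1,4$ nothing is lost by taking the matrix $s$ symmetric.

\begin{theorem}
Let $L=2$. Let $s$ be a complex $2\times2$ matrix, symmetric if $\beta=1,4$, with $\sigma=s_{11}-s_{12}-s_{21}+s_{22}\ne0$. Put
\[
a_p=\frac{s_{p1}-s_{p2}}{\sqrt\sigma},\qquad b_q=\frac{s_{1q}-s_{2q}}{\sqrt\sigma},\qquad t=\frac{\det s}{\sigma}.
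\]
Then
\begin{equation}\label{three}
\widetilde F(s)=e^{-tN_0}\sum_\mu h_\mu\,t^{|\mu|}Z_\mu(a,b),
\end{equation}
with $Z_\mu$ given by Theorem 1. The sum runs over partitions with at most $N_0$ parts and converges absolutely.
\end{theorem}

Indeed, substitution shows that $s_{pq}=a_pb_q+t$ and $a_1-a_2=b_1-b_2=\sqrt\sigma$. Also $a=b$ when $s$ is symmetric. The sum rules give $\sum_{p,q=1}^2G_{pq}=G_{00}=N_0-g_{00}$. Expanding $e^{tg_{00}}$ by \eqref{power} then proves \eqref{three}. The bound in \eqref{power} justifies the termwise average.

The values at $\sigma=0$ follow by continuity. For real $s$, the same bound shows that the terms with $|\mu|>K$ contribute at most
\[
e^{-tN_0}Z_\emptyset(a,b)\sum_{k>K}\frac{(|t|N_0)^k}{k!}.
\]
Any lead may be labelled 0, so the number of summation indices is the smallest of the three channel numbers. If one lead has a single channel, then $h_\mu=1/\mu!$ and \eqref{three} is an ordinary series, however wide the other two leads are.

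\section{Exact Results for Distribution of Dissipated Power}

Take $N_0=0$ and $L\ge2$ leads at distinct real voltages $V_p$. Leads at equal voltage can be merged. The dissipated power is $W=\sum_{p,q}V_pG_{pq}V_q$, which for two leads is the conductance multiplied by $(V_1-V_2)^2$. Its Laplace transform is
\begin{equation}\label{LW}
\langle e^{-sW}\rangle=Z_\emptyset(\sqrt s\,V,\sqrt s\,V).
\end{equation}
Here $f_\emptyset(y)=e^y$. This is the case covered by the integrals of \cite{HCIZ,PM,Kan,TZ}, and we add only the inversion. Note that $W$ has no atoms, since it is a non-constant real-analytic function of $U$.

\subsection{Results for UE and SE ($\beta=2,4$)}

Expanding the determinant or Pfaffian writes \eqref{LW} as a finite linear combination of terms $s^{k/2}e^{-sW_0}$ with $k\in\mathbb Z$. The left side is even in $\sqrt s$, so the terms with odd $k$ may be discarded. Termwise inversion shows that the density of $W$ is piecewise polynomial.

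\subsection{Results for OE ($\beta=1$)}

For two single-channel leads the transmission probability $T$ has density $1/(2\sqrt T)$. Comparison with \eqref{T1e} identifies the kernel for $N_0=0$ as
\[
\psi^{(1)}(x,y)=e^{x^2+y^2}\erf(x-y).
\]
Removing the factors $e^{x^2}$ and $e^{y^2}$ is a triangular operation on rows and columns. Its determinant cancels the exponential in $C$. We may therefore use the kernel $\erf(x-y)$, replace $f_\emptyset(x^2)$ by 1, and replace $C$ by $C_0$.

An error function now occurs only in the entries with $j=k=0$ and $p\ne q$. Each term of the Pfaffian thus contains at most $\lfloor L/2\rfloor$ of them. For $d>0$, the function $\sqrt{\pi/s}\,\erf(d\sqrt s)$ is the Laplace transform of $W^{-1/2}$ restricted to $(0,d^2)$. By the parity argument above, the remaining factor in each term may be taken to be an integer power of $s$ times an exponential. In particular, for $L\le3$ the density is piecewise a combination of polynomials and half-integer powers of linear functions of $W$.

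As an example, take three single-channel leads with $V_1>V_2>V_3$, and put $d_{pq}=V_p-V_q$. Equation \eqref{T1o} gives
\[
\langle e^{-sW}\rangle=\frac{\sqrt\pi}{2}\,
\frac{\erf(d_{12}\sqrt s)+\erf(d_{23}\sqrt s)-\erf(d_{13}\sqrt s)}{s^{3/2}\,d_{12}d_{23}d_{13}} .
\]
The density for $W>0$ is therefore
\begin{equation}
F(W)=\frac{\min(\sqrt W,d_{12})+\min(\sqrt W,d_{23})-\min(\sqrt W,d_{13})}{d_{12}d_{23}d_{13}} .
\end{equation}

\section{Conductance Distribution with a Voltage Probe}

\subsection{Voltage Probe}

Let $L=2$ and $N_0\ge1$, and apply the voltages $(V_0,V_1,V_2)=(v,1,0)$. Put $u=(1-v,-v)$, so that $I_p=\sum_{q=1}^2G_{pq}u_q$. Lead 0 acts as a voltage probe when $v$ is adjusted to make $I_0=0$ \cite{But}. Since $G_{00}>0$ almost surely, the probe voltage $v_*$ and the conductance $g=I_1|_{v=v_*}$ are well defined:
\begin{equation}\label{g}
v_*=\frac{g_{01}}{g_{01}+g_{02}},\qquad g=g_{12}+\frac{g_{10}\,g_{02}}{g_{01}+g_{02}} .
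\end{equation}
The conductance is now a nonlinear function of $G$. We linearize it by integrating over $v$. This introduces a power of $G_{00}$, which the Jack polynomials in \eqref{Z} can absorb.

\subsection{Results for OE and SE ($\beta=1,4$)}

\begin{theorem}
For $\beta=1,4$, all $N_0,N_1,N_2\ge1$ and $s>0$,
\begin{equation}\label{probe14}
\langle e^{-sg}\rangle=\sqrt{\frac{sN_0}{\pi}}\int_{-\infty}^\infty
\sum_\mu\frac{(-\frac12)_{|\mu|}\,h_\mu}{N_0^{|\mu|}}\,Z_\mu(\sqrt s\,u,\sqrt s\,u)\,dv ,
\end{equation}
with $Z_\mu$ given by \eqref{T1e}, \eqref{T1o} or \eqref{T4}. The series converges absolutely for each $v$.
\end{theorem}

To prove this, use the symmetry of $G$ to complete the square:
\[
\sum_{p,q=1}^2u_pu_qG_{pq}=G_{11}-2g_{01}v+G_{00}v^2=g+G_{00}(v-v_*)^2 .
\]
Hence
\[
e^{-sg}=\sqrt{\frac s\pi}\int_{-\infty}^\infty\sqrt{G_{00}}\,\exp\Big(-s\sum_{p,q=1}^2u_pu_qG_{pq}\Big)dv .
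\]
The integrand is positive, so the average may be taken inside the integral. The binomial series
\[
\sqrt{G_{00}}=\sqrt{N_0}\sum_{k\ge0}\frac{(-\frac12)_k}{k!}\Big(\frac{g_{00}}{N_0}\Big)^k
\]
converges absolutely and uniformly for $0\le g_{00}\le N_0$. Inserting \eqref{power} gives \eqref{probe14}.

\subsection{Results for UE ($\beta=2$)}

In this class two determinants suffice, and the transform can be inverted. Put $a=(s+y,y)$ with $s,y>0$, and let $0<v<1$. We have $\Omega_{(1)}(R_0)=g_{00}/N_0$ and $I_1+I_2=-I_0$. Therefore
\begin{equation}\label{Lam}
\big\langle G_{00}\,e^{-sI_1+yI_0}\big\rangle=N_0\big[Z_\emptyset(a,u)-Z_{(1)}(a,u)\big].
\end{equation}
By \eqref{w} the two kernels are $f_\emptyset=E_{N_0}$ and $f_{(1)}=E_{N_0}-E_{N_0+1}$, where
\[
E_k(x)=\sum_{l\ge0}\frac{x^l}{(l+k)!}=x^{-k}\Big(e^x-\sum_{j<k}\frac{x^j}{j!}\Big).
\]
Also $D(u)=1$ and $D(a)=s^d$, where $d=N_1N_2$. Expanding the two determinants thus turns \eqref{Lam} into a finite sum,
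\begin{equation}\label{expand}
\big\langle G_{00}\,e^{-sI_1+yI_0}\big\rangle=\sum_\nu
\frac{\gamma_\nu(v)\,e^{-s\xi_\nu(v)-y\eta_\nu(v)}}{s^{d}\,(s+y)^{j_\nu}\,y^{k_\nu}} .
\end{equation}
Here $j_\nu,k_\nu$ are integers and $\xi_\nu,\eta_\nu$ are affine functions with integer coefficients. Each $\gamma_\nu$ is a rational number times integer powers of $v$ and $1-v$.

For $j,k\ge1$, the inverse Laplace transform of $s^{-d}(s+y)^{-j}y^{-k}$ is
\[
M_{j,k}(x,z)=\int_0^{\min(x,z)}\frac{(x-t)^{d-1}\,t^{j-1}\,(z-t)^{k-1}}{(d-1)!\,(j-1)!\,(k-1)!}\,dt
\]
for $x,z>0$, and zero elsewhere. For the other integers it is the distribution obtained from $M_{j-1,k}=(\partial_x+\partial_z)M_{j,k}$ and $M_{j,k-1}=\partial_zM_{j,k}$. In every case it is a polynomial on each sector cut out by the lines $x=0$, $z=0$ and $x=z$.

\begin{theorem}
For $\beta=2$ and all $N_0,N_1,N_2\ge1$, the pair $(g,v_*)$ has a density on the strip $0<v<1$. Outside finitely many lines it is
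\begin{equation}\label{joint}
P(g,v)=\lim_{z\downarrow0}\sum_\nu\gamma_\nu(v)\,M_{j_\nu,k_\nu}\big(g-\xi_\nu(v),\,z-\eta_\nu(v)\big).
\end{equation}
There are finitely many rational points between which the conductance density $F(g)=\int_0^1P(g,v)\,dv$ has the form
\begin{equation}\label{elem}
F(g)=\mathcal R(g)+\sum_j\Pi_j(g)\ln|g-j| .
\end{equation}
The sum runs over finitely many integers, the $\Pi_j$ are polynomials, and $\mathcal R$ is rational with poles only at integers. These functions depend on the interval.
\end{theorem}

The proof is in appendix B. To illustrate the result, take $N_1=N_2=1$ and write $N=N_0$. Insert $E_k(x)=\int_0^1e^{x(1-t)}t^{k-1}dt/(k-1)!$ in the two $2\times2$ determinants. The right side of \eqref{Lam} becomes
\[
N(N+1)\int_0^1\!\!\int_0^1(t_1t_2)^{N-1}\big[N(t_1+t_2)-t_1t_2\big]\,e^{-y[(1-v)t_1-vt_2]}
\int_{(1-v)t_1}^{1-vt_2}e^{-sx}\,dx\,dt_1\,dt_2 .
\]
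The inverse transform can be read off. The limit in \eqref{joint} sets $(1-v)t_1=vt_2=\tau$, with Jacobian $1/[v(1-v)]$. Hence
\begin{equation}
P(g,v)=\frac{N(N+1)}{[v(1-v)]^{N+1}}\int_0^{\min(g,\,1-g,\,v,\,1-v)}\tau^{2N-1}(N-\tau)\,d\tau
\end{equation}
on the unit square. For $N=1$, integration over $v$ recovers the known result \cite{BB1}
\[
F(g)=\tfrac43\big[2g-2g^2-(3g^2-2g^3)\ln g-(1-3g^2+2g^3)\ln(1-g)\big].
\]
For $N=2$ we have $F(g)=F(1-g)$ and, for $0<g\le\frac12$,
\[
F(g)=\frac65\Big[7g+11g^2+24g^3-12g^4-\frac{5g}{1-g}+2\ln(1-g)+6g^4(5-2g)\ln\frac{1-g}{g}\Big].
\]

\section{Conclusion}

The determinant and Pfaffian structure of the two-terminal Laplace transform persists when further ideal leads are attached. It also survives the insertion of any Jack polynomial in the reflection eigenvalues of one lead. For three leads these two facts give the distribution of the whole conductance matrix, and of the voltage-probe conductance, with no restriction on the channel numbers.

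Some questions remain open. For $\beta=1,4$ we have not inverted \eqref{probe14} in closed form. For four or more leads the transform \eqref{Z} covers only a family of linear combinations of the conductances. Tunnel barriers and the crossover ensembles of \cite{KP} have not been treated.

\appendix
\numberwithin{equation}{section}

\section{Proofs of \eqref{T1e}--\eqref{T4}}

Let $r$ be the $\kappa m\times\kappa m$ block of $S$ belonging to the leads $1,\dots,L$. Let $R$ be the list of the $m$ eigenvalues of $rr^\dagger$, with Kramers pairs counted once. For complex diagonal matrices $A,B$, with $B=A$ if $\beta=1,4$, put
\[
Y=\big\langle\Omega_\mu(R_0)\exp\big(\kappa^{-1}\tr ArBr^\dagger\big)\big\rangle .
\]
When $A$ and $B$ have the entries $a_p$ and $b_p$, each repeated $\kappa N_p$ times, we have $Z_\mu=(C/C_0)Y$. We first evaluate $Y$ for distinct entries.

\paragraph{Average over eigenvectors.}
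For $\beta=1,2,4$, let $\mathcal Z$ be the space of complex symmetric $m\times m$, general $m\times m$, or antisymmetric $2m\times2m$ matrices respectively. Give it the inner product $(z|z')=\kappa^{-1}\tr zz'^\dagger$. Unitary matrices act by $z\mapsto QzQ^T$ for $\beta=1,4$, and by $z\mapsto QzQ'$ for $\beta=2$. We use two known facts.

(i) The polynomials on $\mathcal Z$ are the direct sum of pairwise inequivalent irreducible modules $\mathcal P_\lambda$. Here $\lambda$ runs over partitions with at most $m$ parts, and $\mathcal P_\lambda$ is homogeneous of degree $|\lambda|$. The operator $\phi(z)\mapsto\phi(AzB)$ on $\mathcal P_\lambda$ has trace
\[
\chi_\lambda=s_{2\lambda}(A),\qquad s_\lambda(A)s_\lambda(B),\qquad s_{\lambda\cup\lambda}(A)
\]
for $\beta=1,2,4$ respectively \cite[chapter 5]{GW}.

(ii) Let $\{\phi_j\}$ be a basis of $\mathcal P_\lambda$ that is orthonormal for the Gaussian probability measure proportional to $e^{-(z|z)}$. Put $K_\lambda(z,z')=\sum_j\phi_j(z)\overline{\phi_j(z')}$. Then \cite{FK}
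\begin{equation}\label{FK}
e^{(z|z')}=\sum_\lambda K_\lambda(z,z'),\qquad
K_\lambda(r,r)=\frac{\dim\mathcal P_\lambda}{\prod_{i=1}^m(1+\theta(m-i))_{\lambda_i}}\,\Omega_\lambda(R)
\end{equation}
for all $z,z',r\in\mathcal Z$, where $R$ is associated with $r$ as above.

By Schur's lemma, the average of $\phi_j\overline{\phi_k}$ over the orbit of $r$ is $\delta_{jk}K_\lambda(r,r)/\dim\mathcal P_\lambda$. The orbit average of $K_\lambda(ArB,r)$ is therefore $\chi_\lambda K_\lambda(r,r)/\dim\mathcal P_\lambda$. Extended by the identity on lead 0, the group action preserves the distribution of $S$ and fixes $S_{00}$. Hence
\begin{equation}\label{Y1}
Y=\sum_\lambda\frac{\chi_\lambda}{\prod_{i=1}^m(1+\theta(m-i))_{\lambda_i}}\,
\big\langle\Omega_\lambda(R)\,\Omega_\mu(R_0)\big\rangle .
\end{equation}
The termwise average is legitimate, because $r$ is bounded and the Cauchy--Schwarz inequality gives $\sum_\lambda|K_\lambda(z,z')|\le e^{[(z|z)+(z'|z')]/2}$.

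\paragraph{Average over eigenvalues.}
Suppose $N_0\ge1$, and put $k=\min(m,N_0)$ and $k'=\max(m,N_0)$. Regard the leads $1,\dots,L$ as one lead. By the polar decomposition, the shorter of the lists $R,R_0$ is $t=(t_1,\dots,t_k)$ and the longer is $(t,1^{k'-k})$. The numbers $1-t_i$ are the transmission eigenvalues. The density of $t$ on $[0,1]^k$ is thus proportional to \cite{Been,For}
\begin{equation}\label{jpd}
\prod_{i<j}|t_i-t_j|^{2\theta}\prod_i(1-t_i)^{\theta(k'-k+1)-1}.
\end{equation}

We apply the AFLT integral in the form of \cite[Theorem 1.1]{ARW}. The parameters called $(\alpha,\beta,\gamma,m)$ there are set equal to $(1,\theta(k'-k+1),\theta,k')$. With this choice the partition-dependent factors in the single product of that theorem cancel. What remains is the following statement, for partitions $\nu,\nu'$ with at most $k,k'$ parts. The integral of $\Omega_\nu(t)\,\Omega_{\nu'}(t,1^{k'-k})$ against \eqref{jpd} equals
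\[
\prod_{i=1}^k\prod_{j=1}^{k'}
\frac{\Gamma(1+\theta(k+k'-i-j)+\nu_i+\nu'_j)}{\Gamma(1+\theta(k+k'-i-j+1)+\nu_i+\nu'_j)}
\]
times a constant independent of $\nu,\nu'$. This product is symmetric under $(k,\nu)\leftrightarrow(k',\nu')$. We divide by its value for empty partitions. Whichever of $m,N_0$ is larger, the result is
\begin{equation}\label{mixed}
\big\langle\Omega_\lambda(R)\,\Omega_\mu(R_0)\big\rangle=\prod_{i=1}^m\prod_{j=1}^{N_0}
\frac{(1+\theta(n-i-j))_{\lambda_i+\mu_j}}{(1+\theta(n-i-j+1))_{\lambda_i+\mu_j}} .
\end{equation}
This also holds for $N_0=0$, when both sides equal 1.

Put $x_i=\lambda_i+\theta(m-i)$ and insert \eqref{mixed} in \eqref{Y1}. The gamma functions that do not involve the partitions telescope in $j$. The factors belonging to a given $i$ then combine to $\Gamma(1+\theta(n-i))\,w_\mu(x_i)$. Hence
\begin{equation}\label{Y2}
Y=C_0\sum_\lambda\chi_\lambda\prod_{i=1}^mw_\mu(x_i).
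\end{equation}

\paragraph{Summation over partitions.}
Write $\Delta(A)=\prod_{i<j}(A_i-A_j)$, and express each Schur polynomial as an alternant divided by $\Delta$. All the series below converge absolutely by the bound on $w_\mu$. Identities for finite sums therefore extend to them.

For $\beta=2$, the $x_i$ run over all integers $x_1>\dots>x_m\ge0$. The Cauchy--Binet formula gives
\begin{equation}\label{Yb2}
Y=C_0\,\frac{\det[f_\mu(A_iB_j)]}{\Delta(A)\Delta(B)} .
\end{equation}

For $\beta=1,4$ we use the minor summation formula \cite{IW}. For an antisymmetric matrix $\epsilon$ and a matrix $H$ with an even number $k$ of rows, it states that
\begin{equation}\label{minor}
\sum_{l_1>\dots>l_k}\Pf[\epsilon_{l_i,l_j}]\,\det[H_{i,l_j}]=\Pf[H\epsilon H^T].
\end{equation}

For $\beta=4$ take $H_{i,l}=A_i^l$ for $l\ge0$. For $l>l'$ take $\epsilon_{l,l'}=\delta_{l,l'+1}\,w_\mu(l')$. The matrix $[\epsilon_{l_i,l_j}]$ is tridiagonal, so its Pfaffian is $\prod_i\epsilon_{l_{2i-1},l_{2i}}$. The surviving sequences are exactly $(x_1+1,x_1,\dots,x_m+1,x_m)$. These are the exponents in the alternant of $s_{\lambda\cup\lambda}$, and they carry the weight $\prod_iw_\mu(x_i)$. Since $(H\epsilon H^T)_{ij}=\psi^{(4)}(A_i,A_j)$, we obtain
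\begin{equation}\label{Yb}
Y=C_0\,\frac{\Pf[\psi^{(\beta)}(A_i,A_j)]}{\Delta(A)}
\end{equation}
with $\beta=4$.

For $\beta=1$, the exponents in the alternant of $s_{2\lambda}$ are $l_i=2x_i$. They run over the strictly decreasing sequences of non-negative integers with $l_i\equiv m-i\pmod2$. Take $H_{i,l}=w_\mu(l/2)A_i^l$. For $l>l'$ take $\epsilon_{l,l'}=o(l)e(l')$, where $o$ and $e$ are the indicators of the odd and the even integers. Then
\[
\Pf[\epsilon_{l_i,l_j}]=o(l_1)\,e(l_2)\,o(l_3)\,e(l_4)\cdots .
\]
To see this, note that the first row vanishes if $o(l_1)=0$. Otherwise subtract $o(l_2)$ times the first row and column from the second. The second row then has no non-zero entry outside the first column, and the claim follows by induction.

For even $m$ this Pfaffian selects exactly the required sequences. Moreover $(H\epsilon H^T)_{ij}=\psi^{(1)}(A_i,A_j)$, so \eqref{Yb} holds with $\beta=1$.

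For odd $m$, adjoin an index $\infty$, treated as odd and larger than all the others. Adjoin also a zeroth row $H_{0,l}=\delta_{l,\infty}$, and put $H_{i,\infty}=0$ for $i\ge1$. Only sequences beginning with $\infty$ contribute to \eqref{minor}, and their remaining entries have the required parities. The new row of $H\epsilon H^T$ has the entries $\sum_{l\text{ even}}H_{j,l}=f_\mu(A_j^2)$. Thus \eqref{Yb} holds with the Pfaffian bordered as in \eqref{T1o}.

\paragraph{Coinciding entries.}
Let $y_1,\dots,y_k$ be the entries of $A$ that are to tend to $a_p$, so that $k=\kappa N_p$. Replace the row belonging to $y_i$ by the divided difference of the rows belonging to $y_i,\dots,y_k$. This is a triangular operation with determinant $\prod_{i<j}(y_i-y_j)^{-1}$. Do the same for every lead, and for the columns.

In \eqref{Yb2} these operations absorb the factors of $\Delta(A)\Delta(B)$ internal to each lead. In \eqref{Yb} and its bordered form they absorb the internal factors of $\Delta(A)$, because $\Pf[X\Psi X^T]=\det X\,\Pf\Psi$. The remaining factors tend to $D(a)D(b)$ and $D(a)$ respectively. The divided differences tend to the Taylor coefficients \eqref{Psi}, in decreasing order of $j$. Since $Y$ is continuous in $A$ and $B$, this proves Theorem 1.

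\section{Proofs of \eqref{joint} and \eqref{elem}}

Fix $v\in(0,1)$. The left side of \eqref{expand} is the Laplace transform of the compactly supported measure $\langle G_{00}\,\delta(x-I_1)\,\delta(z+I_0)\rangle$. A tempered distribution supported in a translate of the positive quadrant is determined by its Laplace transform. This measure therefore equals
\[
\rho(x,z,v)=\sum_\nu\gamma_\nu(v)\,M_{j_\nu,k_\nu}\big(x-\xi_\nu(v),\,z-\eta_\nu(v)\big).
\]

In the $(x,v)$ plane consider the finitely many lines
\begin{equation}\label{lines}
x=\xi_\nu(v),\qquad x=\xi_\nu(v)-\eta_\nu(v),\qquad \eta_\nu(v)=0,\qquad v=0,\qquad v=1 .
\end{equation}
The third type is included only for non-constant $\eta_\nu$. A point of the strip lying on none of these lines has a neighbourhood $O$ with the following property. For $(x,v)\in O$ and all small $z>0$, the argument of each $M_{j_\nu,k_\nu}$ stays within one sector. There $\rho$ is a fixed polynomial in $x$, $z$, $v$, $1/v$ and $1/(1-v)$.

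Let $\varphi$ be continuous with compact support in $O$. Since $-I_0=G_{00}(v_*-v)$, Fubini's theorem gives, for small $\varepsilon>0$,
\[
\frac1\varepsilon\int_0^\varepsilon dz\iint\varphi(x,v)\,\rho(x,z,v)\,dx\,dv
=\Big\langle\frac{G_{00}}{\varepsilon}\int_{v_*-\varepsilon/G_{00}}^{v_*}\varphi\big(I_1(v),v\big)\,dv\Big\rangle .
\]
As $\varepsilon\to0$ the left side tends to $\iint\varphi P$. The quantity averaged on the right is bounded by $\sup|\varphi|$ and tends to $\varphi(g,v_*)$. By dominated convergence, $P$ is the density of $(g,v_*)$ off the lines \eqref{lines}.

No line carries positive probability. For a line $c_1g+c_2v_*+c_3=0$, the function $G_{00}(c_1g+c_2v_*+c_3)$ is real-analytic on the connected group $\mathrm U(n)$, by \eqref{g}. It is enough to show that it does not vanish identically. Choose one channel in each lead, and let $S$ be a permutation matrix that moves only these channels. The transpositions of leads $0,2$ and of leads $0,1$ give $(g,v_*)=(0,0)$ and $(0,1)$. The three-cycle with $g_{01}=g_{20}=g_{12}=1$ gives $(1,1)$. In each case $G_{00}=1$, and the three points are not collinear. This proves \eqref{joint}.

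On each cell of the arrangement \eqref{lines}, $P$ is a polynomial in $g$ and $v$ divided by a power of $v(1-v)$. By partial fractions, it has an antiderivative in $v$ that is a combination of integer powers of $v$, integer powers of $1-v$, $\ln v$ and $\ln(1-v)$. The coefficients are polynomials in $g$. In a cell with an edge on $v=0$ or $v=1$, the terms singular on that edge are absent because $P$ is integrable.

The vertices of the arrangement are rational points. Between consecutive $g$-coordinates of vertices, each limit of integration is either a rational constant or of the form $v=(g-j)/k$, with integers $j$ and $k\ne0$. In the second case $1-v=(j+k-g)/k$. Substituting these limits in the antiderivatives gives \eqref{elem}.

\end{document}
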